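# Approximating minmax regret facility location on uncertain tree networks with general capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a tree of $n$ vertices whose edges have lengths and arbitrary capacities. Each vertex has a divisible supply of which only an interval is known. We wish to place $k$ facilities anywhere on $G$, each serving a subtree, so as to minimize the maximum regret of the evacuation time. For $k=1$ we give a polynomial-time 5-approximation algorithm. Unless P = NP, no constant ratio below 2 is achievable, and the *value* of the minmax regret cannot be approximated within $n^{1/2-\varepsilon}$. Thus a good location can be found although its regret cannot be estimated. For every fixed $k\ge2$, no ratio $2^{\mathrm{poly}(n)}$ is achievable unless P = NP. However, for any $k$ and any fixed $\varepsilon>0$, we find in polynomial time a plan whose evacuation time in every scenario is at most $1+\varepsilon$ times the sum of that scenario's optimal time and the minmax regret.

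*Keywords:* Approximation algorithms; Tree networks; Uncertainty; Facility location; Minmax regret

## 1. Introduction

An evacuation facility must be built before anyone knows how many people will use it. The minmax regret model gives each vertex an interval of possible supplies and judges a location by its largest loss against the best location in hindsight.

Cheng et al. (2013) introduced this model on paths with a uniform edge capacity. Wang (2014) and Higashikawa et al. (2015) solved that problem in $O(n\log n)$ time, and Bhattacharya and Kameda (2015) in $O(n)$ time. Wang ended by asking about trees and about several facilities. With a uniform capacity, both extensions are solvable in polynomial time (Arumugam et al., 2019; Golin & Sandeep, 2018; Higashikawa, Golin, & Katoh, 2014). All these algorithms rely on a short list of scenarios that contains a worst case. In Wang's problem, $2n$ scenarios suffice.

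Much less is known when capacities differ. Golin and Sandeep (2019) gave an $O(n^4\log n)$ time algorithm for one facility on a path. Golin and Sandeep (2018) left trees with general capacities open, noting that no way of restricting the scenarios was known. We know of no published algorithm with a performance guarantee for this case. The factor-2 midpoint rule of Kasperski and Zieliński (2006) does not apply, since it needs an objective that is linear in the uncertain data.

In this paper we show how well the problem on trees can be approximated, up to the value of one constant.

### 1.1. Problem definitions

Let $G=(V,E)$ be a tree with $n\ge2$ vertices. Each edge has a positive *length*, which is its travel time, and a positive *capacity*, which bounds the rate at which supply may enter it. A *point* of $G$ is a vertex or an interior point of an edge, and $d(x,y)$ denotes distance. Each vertex $v$ has an interval $[w_v^-,w_v^+]$ with $w_v^-\ge0$. All input numbers are rationals written in binary.

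A *scenario* $s$ assigns to each $v$ a supply $w_v(s)$ in its interval. The scenarios of all lower bounds and of all upper bounds are $s^-$ and $s^+$. Supplies are divisible, travel along the unique path to the facility, and may wait at vertices.

Let $T(x,s)$ be the least time by which all supplies can reach a facility at the point $x$. As in the formulas of Wang (2014), vertices of supply zero still count: we require $T(x,s)\ge d(v,x)$ for every vertex $v$. This convention has no effect if all $w_v^-$ are positive, and our lower bounds hold in that case too. Define
$$OPT(s)=\min_x T(x,s),\qquad R_{\max}(x)=\max_s\{T(x,s)-OPT(s)\},\qquad R^*=\min_xR_{\max}(x).$$
We call $R^*$ the *minmax regret*. A *$\rho$-approximation algorithm* returns a point $x$ with $R_{\max}(x)\le\rho R^*$.

For $k$ facilities we follow Golin and Sandeep (2018). A *plan* $X$ divides $V$ into at most $k$ subtrees and places a facility on each. Its time $T(X,s)$ is the largest evacuation time of these subtrees. The quantities $OPT(s)$, $R_{\max}(X)$ and $R^*$ are then defined over plans.

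### 1.2. Our approach

We prove the following, where the negative statements assume P ≠ NP.

1. For $k=1$ there is a polynomial-time 5-approximation algorithm (Theorem 1).
2. For $k=1$ no constant ratio below 2 is achievable in polynomial time, and $R^*$ cannot be approximated within $n^{1/2-\varepsilon}$ (Theorem 2).
3. For every fixed $k\ge2$ no ratio $2^{\mathrm{poly}(n)}$ is achievable in polynomial time (Theorem 3).
4. For $k$ part of the input and fixed $\varepsilon>0$, a plan $X$ with $T(X,s)\le(1+\varepsilon)(OPT(s)+R^*)$ for all $s$ can be found in polynomial time (Theorem 4).

By the second result, no efficiently computable list of scenarios can contain even approximate worst cases. Our main observation is that a list can nevertheless identify a good location. We build a list with this property: if *two* points both have small regret on the list, then neither is much slower than the other, in any scenario, except by an amount comparable to the minmax regret. The list consists of scenarios that load one section of a path. The proof uses the fact that delays caused by disjoint sections add up at the narrowest edge of the path.

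Section 2 collects basic facts. Section 3 gives the algorithm for one facility, Section 4 the lower bounds, and Section 5 the algorithm for $k$ facilities. Section 6 concludes.

## 2. Preliminaries

A *branch* at a point $x$ is a component of $G$ with $x$ removed. For a branch $H$ at $x$, the *backlog* $B_H(t,s)$ is the amount of its supply that has not reached $x$ by time $t$ when no edge is left idle unnecessarily.

Let $u$ be the vertex of $H$ nearest to $x$, let $l=d(u,x)$, and let $c$ be the capacity between $u$ and $x$. Let $H_1,H_2,\dots$ be the branches at $u$ that do not contain $x$. Writing $[\cdot]$ for an indicator, we have the usual formula for a queue:
$$B_H(t,s)=\max_{a\le t-l}\Big\{w_u(s)[a\le0]+\sum_iB_{H_i}(a,s)-c\,(t-l-a)\Big\}.\tag{1}$$
Indeed, supply that is not available at $u$ before time $a$ enters the edge at rate at most $c$. So the right side is a lower bound for every schedule. Equality holds when $a$ is the start of the current busy period, or when $a=t-l$ if there is no queue.

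The *completion time* $T_H(s)$ is the least $t\ge\max_{v\in H}d(v,x)$ with $B_H(t,s)=0$. Thus $T(x,s)=\max_HT_H(s)$ over the branches at $x$. If a branch $H'$ at $x'$ contains $H$, then (1) gives $T_{H'}(s)\ge T_H(s)+d(x,x')$, with equality if the two branches have the same vertices.

**Observation 1.** (a) If $z$ lies on the path from $x$ to $y$, then
$$T(z,s)\le\max\{T(x,s)-d(x,z),\ T(y,s)-d(z,y)\}.$$
(b) Let $z$ be interior to an edge $uv$, let $H$ be the branch at $v$ containing $u$, and let $H'$ be the branch at $u$ containing $v$. Then
$$T(z,s)=\max\{T_H(s)-d(z,v),\ T_{H'}(s)-d(z,u)\}.$$
At $u$ and $v$, the time is at most the value of this expression.

*Proof.* Both parts follow from the preceding inequality. For (a), note that every branch at $z$ misses $x$ or misses $y$. □

A *side branch* of a path is a branch at one of its vertices that contains no other vertex of the path. When the scenario is fixed, we omit it from the notation.

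**Observation 2.** Let $p_1,\dots,p_{b+1}$ be a path whose edges have capacity at least $c$, and let $H$ be the branch at $p_{b+1}$ containing $p_b$. For $i\le b$, let $h_i(t)$ be $w_{p_i}[t\le0]$ plus the backlogs of the side branches at $p_i$. Put $h(t)=\sum_{i\le b}h_i(t-d(p_i,p_{b+1}))$. Then
$$B_H(t)\le\max_{a\le t}\{h(a)-c(t-a)\},$$
with equality if the edge $p_bp_{b+1}$ has capacity $c$. If moreover $h(\Lambda)=0$ and all vertices of $H$ are within distance $\Lambda$ of $p_{b+1}$, then
$$\max\{\Lambda,T_H\}=\Lambda+B_H(\Lambda)/c=\max_{a\le\Lambda}\{a+h(a)/c\}\tag{2}$$
in the case of equality. In general, the last expression is an upper bound on $T_H$.

*Proof.* Let $c_i$ be the capacity of $p_ip_{i+1}$. Unrolling (1) shows that $B_H(t)$ is the maximum of
$$\sum_i h_i(a_i-d(p_i,p_{b+1}))-\sum_ic_i(a_{i+1}-a_i)$$
over $a_1\le\dots\le a_{b+1}=t$. Since the $h_i$ are nonincreasing, this is at most $h(a_1)-c(t-a_1)$. If $c_b=c$, the choice $a_1=\dots=a_b$ gives equality. Formula (2) follows by taking $t\ge\Lambda$. □

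The next lemma is an instance of the standard uncrossing argument (see Topkis, 1978). The symbols $\vee$ and $\wedge$ denote coordinatewise maximum and minimum.

**Lemma 1.** $B_H(t\wedge t',s\vee s')+B_H(t\vee t',s\wedge s')\ge B_H(t,s)+B_H(t',s')$.

*Proof.* We use induction on $H$. Let $a$ and $a'$ attain the maxima in (1) for the two terms on the right. Use $a\wedge a'$ and $a\vee a'$ for the two terms on the left; these choices are admissible. The linear terms have the same sum on both sides, and the terms $B_{H_i}$ are handled by induction. The terms involving $w_u$ do not decrease, because the larger supply is paired with the earlier time. □

We also need a condensed time-expanded network, in the spirit of Fleischer and Skutella (2007). Fix a facility $x$ and a subtree that evacuates to it. The *clock* of a unit of supply at position $z$ and time $t$ is $t+d(z,x)$. Travel does not change the clock, and the supply of $v$ is released at clock $d(v,x)$.

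Let $0=t_1<\dots<t_q$ be the distinct distances to $x$, and let $t_{q+1}=\theta\ge t_q$. The *period network* has a node $(v,j)$ for each vertex $v$, and for $x$, and each period $[t_j,t_{j+1}]$. It has uncapacitated arcs $(v,j)\to(v,j+1)$. If the next point after $v$ is $v'$, reached over capacity $c$, it has arcs $(v,j)\to(v',j)$ of capacity $c(t_{j+1}-t_j)$. The supply of $v$ enters at the node $(v,j)$ with $t_j=d(v,x)$.

The maximum flow into the nodes $(x,j)$ equals the maximum amount deliverable by time $\theta$. In one direction, add up a schedule over each period. In the other, send at constant rates within each period.

**Lemma 2.** (a) $T_H(s)$ and $T(x,s)$ are convex and continuous in $s$. (b) $B_H(\cdot,s)$ is piecewise linear with at most $2n$ breakpoints and can be computed in polynomial time.

*Proof.* (a) The condition that the period network delivers everything is linear in the flow, the supplies and $\theta$.

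(b) This is essentially known (Mamada et al., 2006). Passing through a queue adds a breakpoint at time 0 and at the end of each busy period. Every busy period that does not start at time 0 also erases a breakpoint of the inflow. So each vertex adds at most two breakpoints. By (1), their coordinates have polynomial size. □

## 3. Computing a location with small regret

### 3.1. The list of scenarios

Let $H$ be a branch at a vertex and let $\lambda\ge T_H(s^-)$. Write $s(H)$ for the total supply of $H$ in $s$. A *$\lambda$-truncation* of $H$ is an assignment $\sigma$ of supplies to $H$, within their intervals, such that
$$T_H(\sigma)\le\lambda\qquad\text{and}\qquad\sigma(H)=s^+(H)-B_H(\lambda,s^+).$$

**Lemma 3.** A $\lambda$-truncation exists and can be computed in polynomial time. If $\sigma$ is any $\lambda$-truncation and $T_H(s)\le\lambda$, then $B_H(t,s)\le B_H(t,\sigma)$ for all $t$.

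*Proof.* Take a flow in the period network that delivers $s^-$ by time $\lambda$. Raise the available supplies to $s^+$ and augment to a maximum flow. Augmentation never decreases the amount taken from a vertex, so the amounts taken form a $\lambda$-truncation.

The second claim is trivial for $t\ge\lambda$. For $t<\lambda$, Lemma 1 and $B_H(\lambda,s)=0$ give
$$B_H(t,s)\le B_H(t,s^+)-B_H(\lambda,s^+).$$
No more supply arrives by time $t$ under $\sigma$ than under $s^+$. Hence $\sigma(H)-B_H(t,\sigma)\le s^+(H)-B_H(t,s^+)$, which says that the right side above is at most $B_H(t,\sigma)$. □

Call a number a *level* if it equals $T(v,s^-)$ for a vertex $v$, or is a breakpoint of $B_H(\cdot,s^+)$ for a branch $H$ at a vertex. There are $O(n^2)$ levels. Fix one $\lambda$-truncation for each branch $H$ at a vertex and each level $\lambda\ge T_H(s^-)$.

For a path $\pi=(p_1,\dots,p_m)$ with $m\ge1$, let $\lambda_\pi=\max_iT(p_i,s^-)$. Given a level $\lambda\ge\lambda_\pi$ and a possibly empty interval $I\subseteq[1,m]$ of indices, define the scenario $s(\pi,I,\lambda)$ as follows:

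- for $i\in I$, the vertex $p_i$ has its upper bound, and every side branch at $p_i$ has its $\lambda$-truncation;
- all other vertices have their lower bounds.

Let $S$ be the set of these scenarios. It has polynomial size and contains $s^-$. Put
$$R_S(x)=\max_{s\in S}\{T(x,s)-OPT(s)\}.$$
**Our algorithm returns a point that minimizes $R_S$.**

This takes polynomial time. By Lemma 2 and Observation 1(b), we can compute each $OPT(s)$. Inside an edge, $R_S$ is the maximum of two linear functions of slopes $1$ and $-1$, and at the endpoints it is no larger than this maximum. So it suffices to examine the vertices and one point per edge.

### 3.2. Two points of small regret on the list

Throughout this subsection, $x$ and $y$ are points with $R_S(x)\le\rho$ and $R_S(y)\le\rho$. Applying Observation 1(a) to $s^-$ and the midpoint of $x$ and $y$ gives
$$d(x,y)\le2\rho.\tag{3}$$

**Lemma 4.** Let $\pi=(p_1,\dots,p_m)$, $m\ge1$, be the vertices on the path from $x$ to $y$, in this order. For every level $\lambda\ge\lambda_\pi$,
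$$OPT\big(s(\pi,[1,m],\lambda)\big)\le\lambda+3\rho-d(x,p_1)-d(p_m,y).$$

*Proof.* Put $\rho_x=\rho-d(x,p_1)$ and $\rho_y=\rho-d(p_m,y)$. The claimed bound is $\lambda+\rho+\rho_x+\rho_y$. By (3), $\rho_x+\rho_y\ge d(p_1,p_m)\ge0$, and so $\rho+\rho_x\ge0$.

Write $s(I)$ for $s(\pi,I,\lambda)$. In the scenario $s(I)$, let $T_L(i,I)$ be the completion time of the branch at $p_i$ containing $p_{i-1}$. Let $T_R(i,I)$ be that of the branch containing $p_{i+1}$. Set $T_L(1,I)=T_R(m,I)=0$.

The value $T_L(i,I)$ depends only on $I\cap[1,i-1]$, and it is at most $\lambda$ if this set is empty. The symmetric statement holds for $T_R$. All side branches complete by time $\lambda$, so
$$OPT(s(I))\le T(p_i,s(I))\le\max\{\lambda,T_L(i,I),T_R(i,I)\}.\tag{4}$$
This settles the case $m=1$, so let $m\ge2$. Since $s(I)\in S$, the bounds on $R_S(y)$ and $R_S(x)$ give
$$\begin{aligned}OPT(s(I))&\ge T_L(i,I)+d(p_i,p_m)-\rho_y&&(i>1),\\ OPT(s(I))&\ge T_R(i,I)+d(p_1,p_i)-\rho_x&&(i<m).\end{aligned}\tag{5}$$

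Let $p_bp_{b+1}$ be an edge of $\pi$ of least capacity. Put $g(I)=T_L(b+1,I)$ and $g=g([1,b])$. We claim that
$$g\le\lambda+\rho+\rho_x+\rho_y.$$
Suppose not, and put $\gamma=g-\rho_y$. Then $\gamma>\lambda+\rho+\rho_x\ge\lambda$.

*Step 1: splitting the section.* By (5), every point has evacuation time at least $\gamma$ in the scenario $s([1,b])$. Since $T_R(b,[1,b])\le\lambda$, (4) gives $T_L(b,[1,b])\ge\gamma$. Let $j+1$ be the smallest index with $T_L(j+1,[1,b])\ge\gamma$. Then $1\le j<b$, and (4) gives $T_R(j,[1,b])\ge\gamma$. Put
$$A=T_L(j+1,[1,j]),\qquad A'=T_R(j,[j+1,b]).$$
These are the same two completion times, so $A,A'\ge\gamma$. No interior point of $p_jp_{j+1}$ has evacuation time below $\gamma$ in $s([1,b])$. By Observation 1(b), therefore,
$$A+A'\ge2\gamma+d(p_j,p_{j+1}).$$

*Step 2: each part alone causes a delay at $p_{b+1}$.* For the first part,
$$g([1,j])\ge A+d(p_{j+1},p_{b+1}).$$
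For the second part, (5) gives
$$OPT(s([j+1,b]))\ge A'+d(p_1,p_j)-\rho_x\ge\gamma-\rho_x>\lambda.$$
Since $T_R(b+1,[j+1,b])\le\lambda$, inequality (4) at $p_{b+1}$ yields
$$g([j+1,b])\ge A'+d(p_1,p_j)-\rho_x.$$
With $D=d(p_1,p_{b+1})$, we obtain
$$g([1,j])+g([j+1,b])\ge2\gamma+D-\rho_x.\tag{6}$$

*Step 3: the delays add up.* Let $\Lambda=\lambda+D$. Then $\Lambda\le\lambda+\rho_x+\rho_y<g$. Let $H$ be the branch at $p_{b+1}$ containing $p_b$, and let $c$ be the capacity of $p_bp_{b+1}$. By the choice of this edge, (2) applies and gives
$$\max\{0,\ g(I)-\Lambda\}=B_H(\Lambda,s(I))/c.$$
The scenarios $s([1,j])$ and $s([j+1,b])$ have maximum $s([1,b])$ and minimum $s^-$, and $B_H(\Lambda,s^-)=0$. So Lemma 1 with $t=t'=\Lambda$ gives
$$g-\Lambda\ge\big(g([1,j])-\Lambda\big)+\big(g([j+1,b])-\Lambda\big).$$
Together with (6), this gives $g+\lambda+D\ge2(g-\rho_y)+D-\rho_x$, that is, $g\le\lambda+\rho_x+2\rho_y$. Since $\rho_y\le\rho$, this is a contradiction, and the claim follows.

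By symmetry, $T_R(b,[b+1,m])\le\lambda+\rho+\rho_x+\rho_y$. Now $T_L(b+1,[1,m])=g$ and $T_R(b+1,[1,m])\le T_R(b,[b+1,m])$. So (4) at $p_{b+1}$ proves the lemma. □

We now pass from the list to arbitrary scenarios.

**Lemma 5.** For every scenario $s$,
$$T(x,s)\le\max\{T(y,s),\ OPT(s)+\rho\}+4\rho.$$

*Proof.* If no vertex lies on the path from $x$ to $y$, then Observation 1(b) and (3) give $T(x,s)\le T(y,s)+2\rho$. Otherwise, let $\pi$ be as in Lemma 4, and put
$$\lambda=\max\{\lambda_\pi,\ T(y,s)+d(p_m,y)\}.$$
In the scenario $s$, every side branch of $\pi$ completes by time $\lambda$. Indeed, a side branch that misses $y$ completes by $T(y,s)$, and one that contains $y$ completes by $T(y,s)+d(p_m,y)$.

For each level $\mu\ge\lambda_\pi$, write $s_\mu=s(\pi,[1,m],\mu)$. Lemma 4 and $R_S(x)\le\rho$ give
$$T(x,s_\mu)\le\mu+4\rho-d(p_m,y).$$
We show that
$$T(x,s)\le\lambda+4\rho-d(p_m,y).\tag{7}$$
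If $\lambda$ is at least the largest level $\mu$, then $s_\mu=s^+$ and (7) is immediate.

Otherwise, write $\lambda$ as a convex combination of consecutive levels $\mu,\mu'\ge\lambda_\pi$. Let $s'$ be the same combination of $s_\mu$ and $s_{\mu'}$. For each side branch $H$, the function $B_H(\cdot,s^+)$ is linear on $[\mu,\mu']$ and $T_H$ is convex. Hence $s'$ restricts to a $\lambda$-truncation of $H$.

By Lemma 3, the backlog of each side branch under $s$ is at all times at most its backlog under $s'$. Also, $s'$ gives the vertices of $\pi$ their upper bounds. So (1) yields $T(x,s)\le T(x,s')$, and the convexity of $T(x,\cdot)$ gives (7).

Finally, Observation 1(a) gives
$$\lambda_\pi\le\max\{T(x,s^-),T(y,s^-)\}\le OPT(s^-)+\rho\le OPT(s)+\rho.$$
Substituting the definition of $\lambda$ into (7) completes the proof. □

**Theorem 1.** On a tree with arbitrary capacities, a point $x$ with $R_{\max}(x)\le5R^*$ can be computed in polynomial time.

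*Proof.* Let $x$ minimize $R_S$ and let $y$ minimize $R_{\max}$. Then $R_S(x)\le R_S(y)\le R^*$, and $T(y,s)\le OPT(s)+R^*$ for all $s$. Apply Lemma 5 with $\rho=R^*$. □

## 4. Lower bounds

Our constructions use edges of length zero and lower bounds of zero. Both can be removed by a perturbation. Lengthening edges by a total of $\xi$ delays each release clock by at most $\xi$, so it changes evacuation times by at most $\xi$. Adding a total of $\xi$ to the supplies changes them by at most $\xi$ divided by the least capacity. Thus a value $\xi$ with polynomially many bits preserves all the gaps below.

A vertex has supply zero unless stated otherwise. A *leaf $(l,c,W)$* is a new leaf attached by an edge of length $l$ and capacity $c$. Here $W$ is its supply interval, or its supply if this is fixed.

### 4.1. Encoding independent sets

Let $\Gamma$ be a graph with vertices $1,\dots,N$, none isolated, whose edges have distinct numbers from $1,\dots,m$. Let $\alpha(\Gamma)$ be its independence number. Fix an integer $M\ge10$ and put
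$$\kappa=\frac2{M-1},\quad\delta=\frac{M^{-m}}N,\quad\theta=M^{2m}+2,\quad\lambda=\theta+1,\quad t_j=\theta-M^{2j}.$$

The *gate* of a vertex $i$ of $\Gamma$ is a branch with root $g_i$. It is attached to the rest of the tree by an edge of length 1 and capacity $C_i=\sum_{j\ni i}M^{-j}$. To $g_i$ we attach:

- a leaf $(t_j-1,\ M^{-j},\ [0,M^j])$ for each edge $j$ at $i$;
- a *trigger* leaf $(\theta-2,\ \delta,\ [0,\delta])$.

Let $b_i(t)$ be the backlog of the gate, and call $r_i=b_i(\theta)$ its *residue*. A gate is *full* if all its supplies are at their upper bounds, and *empty* if all are zero.

**Lemma 6.** (a) Every gate completes by time $\lambda$ and has $r_i\le\delta$. The gates together deliver at rate at most $\kappa$.

(b) If an edge $j$ joins $i$ and $i'$, and $r_i,r_{i'}>0$, then $b_i(t_j)+b_{i'}(t_j)\ge\frac32M^j+3$.

(c) If the gates of an independent set are full and the others are empty, then every full gate has residue $\delta$, and $\sum_ib_i(t_j)\le\frac32M^j-1$ for all $j$.

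*Proof.* The leaf for edge $j$ delivers to $g_i$ at rate $M^{-j}$ during an initial part of $[t_j-1,\theta-1]$. The trigger delivers at rate $\delta$ during an initial part of $[\theta-2,\theta-1]$. Since $\delta\le M^{-j}$, the queue at $g_i$ grows only while all the leaves deliver simultaneously, and it then grows at rate $\delta$. The residue is this queue at time $\theta-1$. Together with $\delta\le C_i$ and $\sum_iC_i\le2\sum_jM^{-j}\le\kappa$, this proves (a).

If $r_i>0$, the leaf for edge $j$ still delivers after time $\theta-2$. Its supply is therefore at least $M^j-1$, and none of it leaves the gate before time $t_j$. Since $2(M^j-1)\ge\frac32M^j+3$, (b) follows.

In (c), each edge $h$ contributes at most one nonempty leaf. Hence
$$\sum_ib_i(t_j)\le\sum_hM^{-h}\min\{M^{2h},M^{2j}\}+N\delta\le(1+\kappa)M^j+1\le\tfrac32M^j-1.\qquad\square$$

The *background* consists of $m$ leaves $(t_j,1,f_j)$ attached to one vertex, with fixed supplies given by
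$$f_1+\dots+f_j=\lambda-t_j-\tfrac32M^j.$$
The $f_j$ are positive. The leaves deliver during the intervals $[t_j,t_j+f_j]$, which are disjoint and end before $\theta$. Let $F(t)$ be their total backlog.

Let $b(t)$ be the total backlog of some other branches that complete by time $\lambda$ and deliver at total rate at most 1. The function $t+F(t)+b(t)$ is nonincreasing on the intervals above and nondecreasing elsewhere. So its maximum over $t\le\lambda$ is attained at some $t_j$ or at $\lambda$:
$$\max_{t\le\lambda}\{t+F(t)+b(t)\}=\lambda+Z(b),\qquad Z(b)=\max\Big\{0,\ \max_j\big(b(t_j)-\tfrac32M^j\big)\Big\}.\tag{8}$$

An *anchor* is a leaf $(\lambda,1,0)$.

### 4.2. One facility

Take two graphs $\Gamma$ and $\Gamma'$ as above, with common parameters $N$ and $m$, and a number $J$ with $0\le J\le N\delta$. The tree has a *spine*
$$p'_N,\dots,p'_1,\ u',\ o,\ u,\ p_1,\dots,p_N$$
whose edges have length zero. The two spine edges at $o$ have capacity $1+\kappa$, and the others have capacity 1. We attach:

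- the background and two anchors at $o$;
- gate $i$ of $\Gamma$ at $p_i$;
- a *stream* leaf $(\theta,1,[0,1])$ at $p_N$;
- a *booster* leaf $(\theta,\beta,[0,\beta])$ at $u$, where $\beta=\kappa+(1+\kappa)J<\frac12$.

The primed vertices receive the same attachments, built from $\Gamma'$. The *right part* consists of the points whose path to $o$ contains $u$, and the *left part* is defined by $u'$.

All side branches of the spine complete by time $\lambda$. At every spine vertex, even after one side branch is ignored, an anchor makes the evacuation time at least $\lambda$. So moving the facility into a side branch never helps. By Observation 1(b), $OPT(s)$ is attained at a spine vertex.

**Lemma 7.** Every point $z$ outside the right part has $R_{\max}(z)\ge J+\alpha(\Gamma)\delta/(1+\kappa)$.

*Proof.* Fill the gates of a maximum independent set of $\Gamma$, the right stream and the right booster. Set all other uncertain supplies to zero.

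The gates and the booster deliver at total rate below 1. By Lemma 6(c), their total backlog at $t_j$ is at most $\frac32M^j$. Observation 2 with $c=1$ and (8) therefore give $T(p_N,s)\le\lambda$.

On the other hand, the amount $1+\beta+\alpha(\Gamma)\delta$ reaches the spine in the right part after time $\theta$. To reach $z$, it must enter the edge $uo$, of capacity $1+\kappa$. Hence
$$T(z,s)\ge\theta+\frac{1+\beta+\alpha(\Gamma)\delta}{1+\kappa}=\lambda+J+\frac{\alpha(\Gamma)\delta}{1+\kappa}.\qquad\square$$

**Lemma 8.** $R_{\max}(u)\le\max\{(\alpha(\Gamma)+1)\delta,\ J+(\alpha(\Gamma')+1)\delta\}$.

*Proof.* Fix a scenario, and let $Y(t)$ be the backlog of the right stream. For $1\le j\le N+1$, put
$$A_j=\max_{t\le\lambda}\Big\{t+Y(t)+\sum_{i\ge j}b_i(t)\Big\}.$$
Then $A_{N+1}=\lambda$. For $j\le N$, (2) shows that $A_j$ is the maximum of $\lambda$ and the completion time of the branch at $p_{j-1}$ containing $p_j$, where $p_0=u$.

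The expression in braces increases before $\theta$, and $b_i(t)\le r_i$ afterwards. Hence
$$A_1\le A_{j+1}+\sum_{i\le j}r_i,\qquad A_1\le\lambda+1.$$

We claim that $A_1\le OPT(s)+(\alpha(\Gamma)+1)\delta$. Every spine vertex other than $p_1,\dots,p_N$ has evacuation time at least $A_1$. So consider $p_j$, for which $T(p_j,s)\ge A_{j+1}$.

- If the indices $i<j$ with $r_i>0$ are independent in $\Gamma$, then $A_1\le T(p_j,s)+(\alpha(\Gamma)+1)\delta$.
- Otherwise, two adjacent gates with positive residues share the unit-capacity edge $p_{j-1}p_j$ with the background. Lemma 6(b), (2) and (8) give $T(p_j,s)\ge\lambda+3\ge A_1$.

This proves the claim. Symmetrically, $A_1'\le OPT(s)+(\alpha(\Gamma')+1)\delta$.

It remains to show that the branch at $u$ containing $o$ completes by time $A'_1+J$. Apply (2) to the path $u',o,u$, with $c=1+\kappa$ and $\Lambda=A'_1$. Before time $\theta$, only the background and the left gates deliver, at total rate at most $1+\kappa$. So the maximum in (2) is attained at some $t\in[\theta,A'_1]$.

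At such a time, $F(t)=0$, and the branch containing $p'_1$ has backlog at most $A'_1-t$. The left booster has backlog at most $\beta\max\{0,\lambda-t\}\le\kappa(A'_1-t)+(1+\kappa)J$. Thus $t+h(t)/(1+\kappa)\le A'_1+J$. □

We use two known facts.

- For every fixed $\varepsilon>0$, it is NP-hard to approximate $\alpha(\Gamma)$ within $N^{1-\varepsilon}$ (Zuckerman, 2007).
- For every fixed $\varepsilon>0$, a Boolean formula can be mapped in polynomial time to a pair $(\Gamma,K)$ such that $\alpha(\Gamma)=K$ if the formula is satisfiable and $\alpha(\Gamma)\le\varepsilon K$ otherwise (Arora et al., 1998; Feige et al., 1996).

Adding vertices adjacent to all others does not change $\alpha$. We may therefore avoid isolated vertices and increase $N$ at will.

**Theorem 2.** Let $k=1$, fix $\varepsilon>0$, and assume P ≠ NP.

(a) No polynomial-time algorithm approximates the value $R^*$, or the value $R_{\max}(x)$ of a given vertex $x$, within a factor $n^{1/2-\varepsilon}$.

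(b) There is no polynomial-time $(2-\varepsilon)$-approximation algorithm.

*Proof.* (a) Take $\Gamma'=\Gamma$, $J=0$ and $M=10$. Every point lies outside the right part or outside the left part. So Lemmas 7 and 8 give
$$\tfrac9{11}\alpha(\Gamma)\delta\le R^*\le R_{\max}(u)\le2\alpha(\Gamma)\delta.$$
The tree has $O(N^2)$ vertices, and all numbers have polynomially many bits. The first fact above now applies.

(b) Given two formulas, construct $\Gamma$ and $\Gamma'$ by the second fact, with a small constant $\varepsilon'$. By taking disjoint copies, we may assume that they have the same $K\ge1/\varepsilon'$. Take $N\ge K$ and $J=K\delta$.

Suppose that only the first formula is satisfiable. Lemma 8 gives $R^*\le(1+2\varepsilon')K\delta$. By Lemma 7, every point outside the right part has maximum regret at least $(1+\frac1{1+\kappa})K\delta$. If $\varepsilon'$ is small and $M$ is a large constant, a $(2-\varepsilon)$-approximation algorithm must return a point of the right part. If only the second formula is satisfiable, it must return a point of the left part.

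We can thus select, from any two formulas, one that is satisfiable whenever either is. As observed by Selman (1979), this decides satisfiability. Fix the variables one at a time, letting the selector choose between the two values, and test the final assignment. □

### 4.3. Several facilities

**Theorem 3.** For every fixed $k\ge2$ and every polynomial $P$, there is no polynomial-time $2^{P(n)}$-approximation algorithm for $k$ facilities on trees, unless P = NP.

*Proof.* We decide whether $\alpha(\Gamma)\ge K$, where $1\le K\le N$. First let $k=2$ and $M=10$. Let $\rho=2^{P(n)}\ge1$, where $n$ is the size of the tree below, and let $\eta=\delta/(4\rho)$.

Take a path $x,u,p,v,y$ with unit capacities. The edge $vy$ has length $\eta$, and the others have length zero. Attach all gates and one anchor at $p$, and the background at $v$. At $u$, attach a second background in which $f_1$ is reduced by $f_0=1-(K-1)\delta$, together with a leaf $(\theta,1,f_0)$. Give $x$ and $y$ a fixed supply $W$, equal to $\lambda+1$ plus the total upper bound of the gates.

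Let $X$ and $X'$ be the plans with facilities at $x$ and $y$ that cut the edges $pv$ and $up$, respectively. Put $b=\sum_ib_i$ and $r=\sum_ir_i$. By (2) and (8),
$$T(X',s)=\lambda+\eta+Z(b),\qquad T(X,s)=\lambda+\max\{Z(b),\ r-(K-1)\delta\}.$$
In the second formula, the extra leaf contributes the additional candidate $t=\theta$ to the maximum in (8).

A plan without facilities at both $x$ and $y$ takes time at least $W$, so it has regret at least 1. Cutting $vy$ is never better than $X$, and cutting $xu$ is never better than $X'$. Hence $OPT(s)=\min\{T(X,s),T(X',s)\}$.

Suppose that $\alpha(\Gamma)<K$. In every scenario, either $r\le(K-1)\delta$, or Lemma 6(b) gives $Z(b)\ge3\ge r$. So $T(X,s)=\lambda+Z(b)$ and $R^*=0$. Every plan that does not send $p$ to a facility at $x$ has maximum regret at least $\eta$.

Suppose that $\alpha(\Gamma)\ge K$. Then $R^*\le R_{\max}(X')\le\eta$. The scenario of Lemma 6(c), for a maximum independent set, shows that every plan that sends $p$ to a facility at $x$ has maximum regret at least $\delta-\eta>\rho\eta$.

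A $\rho$-approximation algorithm therefore distinguishes the two cases. It still does so after a perturbation that changes regrets by at most $\eta/(4\rho)$.

For $k>2$, attach $k-2$ leaves $(1,1,W)$ to $x$. Each needs a facility of its own, and the argument is unchanged. □

## 5. Computing a plan for $k$ facilities

Theorem 3 depends on regrets that are tiny compared with the evacuation time. We now show that a slack of $\varepsilon$ times the evacuation time removes the difficulty. Like Golin and Sandeep (2018), we reduce to a tree partitioning problem whose costs are local regrets. Since no list of worst cases is available, we evaluate these costs by a dynamic program that chooses the scenario and a competing plan together.

Assume that $k<n$ and that $q=1/\varepsilon\ge2$ is an integer. Let $\ell$ be half the smallest edge length. Some facility serves two vertices, so $OPT(s)\ge\ell$.

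Subdivide every edge at the distances $\varepsilon\ell(1+\varepsilon)^i$, $i=0,1,\dots$, from one of its endpoints. The new nodes have no supply and are ignored in the definition of $T$. A *grid plan* divides the resulting tree $G'$ into at most $k$ subtrees, each with a facility at a node. Every grid plan yields a plan that is at least as fast in every scenario.

Conversely, take a plan $X$ and move each facility inside an edge toward the chosen endpoint, until it meets a node. By Observation 1(b), this gives a grid plan $X^\circ$ with
$$T(X^\circ,s)\le(1+\varepsilon)T(X,s)\quad\text{for all }s.\tag{9}$$

### 5.1. A substitute for the optimal time

For this subsection and for the dynamic program, replace each node of degree above 3 by a path of copies of degree at most 3, one of which holds the supply. The edges between copies have length zero and unlimited capacity, and may not be cut. Let $n'$ be the resulting number of nodes and $c_{\min}$ the least capacity.

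Given $\lambda>0$, put $\Delta=\lambda/q$, $\mu=\varepsilon c_{\min}\Delta/n'$ and $\zeta=1+\varepsilon/n'$. Let $\Phi$ be the set of numbers $\mu\zeta^i$, $i\ge0$, that are at most $3(\sum_vw_v^++c_{\min}\Delta)$.

A *$\lambda$-certificate* for $s$ consists of a grid plan and a vector $\varphi_v\in\Phi^q$ for each node $v$ that is not a facility. Let $z$ be the facility of $v$, let $c_v$ be the capacity of the edge from $v$ toward $z$, and let $j_v=\lceil d(v,z)/\Delta\rceil+1$. We require $j_v\le q$ if $v$ is an original vertex. For every $j$, we also require
$$\varphi_v(j)\le(1+5\varepsilon)c_v\Delta,\qquad\sum_{i\ge j}\varphi_v(i)\ge w_v(s)[j\le j_v]+\sum_{u\to v}\sum_{i\ge j}\varphi_u(i).\tag{10}$$
Here $u\to v$ means that $u$ sends its flow directly to $v$.

**Lemma 9.** If $s$ has a $\lambda$-certificate, then $OPT(s)\le(1+5\varepsilon)\lambda$. If some grid plan has time at most $\lambda-\Delta$ in $s$, then $s$ has a $\lambda$-certificate.

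*Proof.* For the first claim, use $q$ clock periods of length $(1+5\varepsilon)\Delta$, and release the supply of $v$ in period $j_v$. By the second inequality in (10), each node can forward everything it receives while sending at most $\varphi_v(j)$ in period $j$. By the first inequality, these amounts respect the capacities.

For the second claim, delay the schedule by $\Delta$. Let $f_v(j)\le c_v\Delta$ be the amount that leaves $v$ at clocks in $[(j-1)\Delta,j\Delta]$. The supply of $v$ now leaves in periods $j_v$ and later, so $f$ satisfies the second inequality in (10).

Let $n_v$ be the number of nodes whose route contains $v$, including $v$. Obtain $\varphi_v(j)$ by rounding $\zeta^{n_v-1}(f_v(j)+n_v\mu)$ up to an element of $\Phi$. Then
$$\varphi_v(j)\le\zeta^{n_v}(f_v(j)+n_v\mu)\le e^\varepsilon(1+\varepsilon)c_v\Delta\le(1+5\varepsilon)c_v\Delta.$$
Since $\sum_{u\to v}n_u=n_v-1$, we also have
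$$\sum_{u\to v}\varphi_u(j)\le\zeta^{n_v-1}\Big(\sum_{u\to v}f_u(j)+n_v\mu\Big).$$
So the second inequality in (10) is preserved. □

Put $\chi=(1+\varepsilon)(1+5\varepsilon)$. Define $Q(s)=\chi\lambda$, where $\lambda$ is the least number of the form $\ell(1+\varepsilon)^i$, $i\ge0$, for which $s$ has a $\lambda$-certificate. By (9) and Lemma 9,
$$(1+\varepsilon)OPT(s)\le Q(s)\le(1+O(\varepsilon))OPT(s).\tag{11}$$
In particular, only polynomially many values of $\lambda$ occur.

### 5.2. Partitioning the tree

For a subtree $U$ of $G'$ and a node $x\in U$, let $T(U,x,s)$ be the time to evacuate $U$ to $x$. Let $f(U,x)$ be the least nonnegative multiple of $\varepsilon\ell$ that is at least $T(U,x,s)-Q(s)$ for all $s$.

**Lemma 10.** For fixed $\varepsilon$, $f(U,x)$ can be computed in polynomial time.

*Proof.* By binary search, it suffices to decide whether $f(U,x)>\beta$ for a nonnegative multiple $\beta$ of $\varepsilon\ell$. This holds exactly when, for one of the polynomially many values $\lambda$, some scenario $s$ has a $\lambda$-certificate and satisfies $T(U,x,s)>\theta$, where $\theta=\beta+\chi\lambda$.

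If an original vertex of $U$ is farther than $\theta$ from $x$, we only need to know whether some scenario has a certificate. Otherwise, apply the max-flow min-cut theorem to the period network. A finite cut contains, for each node $v$, all periods from some time $a_v$ on.

Hence $T(U,x,s)>\theta$ exactly when we can choose times $a_v$, $v\in U$, from the period boundaries, with $a_x=\theta$, such that
$$\sum_{v\in U\setminus\{x\}}\Big(w_v(s)[a_v\le d(v,x)]-c(vv')\max\{0,a_{v'}-a_v\}\Big)>0.\tag{12}$$
Here $v'$ is the next node toward $x$, and $c(vv')$ is the capacity of the edge to it.

Label each node with the name of its facility in the certificate, its vector $\varphi_v$, and its time $a_v$ if it belongs to $U$. There are polynomially many labels for fixed $q$. The facility names describe a grid plan if three conditions hold:

- every node that is not its own facility has the same name as its neighbor toward that facility;
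- copies of a node have the same name;
- at most $k$ nodes name themselves.

Apart from this count, all constraints involve only a node and its at most three neighbors.

Given these labels, the best choice of $w_v$ is the largest value in $[w_v^-,w_v^+]$ allowed by (10). If there is no such value, the labels are rejected. So dynamic programming over the tree, with a counter for the facilities, decides whether a certificate exists and maximizes the left side of (12). □

We use the following result of Chen and Golin (2018, Theorem 3). Suppose that a nonnegative cost $f(U,x)$, defined for subtrees $U$ and nodes $x\in U$, satisfies these conditions:

1. $f(\{x\},x)=0$.
2. $f(U,x)$ does not decrease when $U$ grows.
3. $f(U\cup\{x\},x)\ge f(U,u)$ whenever $x\notin U$ is adjacent to $u\in U$.
4. $f(U,x)$ is the maximum of $f(U_i\cup\{x\},x)$ over the components $U_i$ of $U\setminus\{x\}$.

If $f$ can be evaluated in polynomial time, then a division into at most $k$ subtrees with centers that minimizes the largest cost can be found in polynomial time.

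**Theorem 4.** For every fixed $\varepsilon>0$ there is a polynomial-time algorithm that, given a tree with arbitrary capacities and an integer $k$, returns a plan $X$ with
$$T(X,s)\le(1+\varepsilon)\big(OPT(s)+R^*\big)\quad\text{for every scenario }s.$$

*Proof.* For each $s$, the function $T(\cdot,\cdot,s)$ satisfies conditions 1–4. Hence so does $f$, which is obtained by subtracting positive constants, taking a supremum, and applying a monotone rounding. By Lemma 10, we can compute a grid plan $X$ that minimizes the largest value of $f$.

Let $X^*$ be a minmax regret plan, and let $X^\circ$ be its rounding. By (9) and (11), for every $s$,
$$T(X^\circ,s)\le(1+\varepsilon)(OPT(s)+R^*)\le Q(s)+(1+\varepsilon)R^*.$$
So all costs in $X^\circ$, and therefore all costs in $X$, are at most $(1+\varepsilon)R^*+\varepsilon\ell$. It follows that
$$T(X,s)\le Q(s)+(1+\varepsilon)R^*+\varepsilon\ell\le(1+O(\varepsilon))(OPT(s)+R^*).$$
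Rescaling $\varepsilon$ completes the proof. □

## 6. Concluding remarks

On trees with general capacities, a single facility can be located within a constant factor of the minmax regret. Unless P = NP, the regret itself cannot be estimated, and no such guarantee exists for two facilities. A small relative slack in the evacuation time makes the problem tractable for any number of facilities.

We have not determined the best ratio for one facility, which lies between 2 and 5. Our reductions use numbers of exponential magnitude, so better ratios may be possible for polynomially bounded data. We have not tried to optimize the running times. Finally, our proofs use divisible supplies, and it would be interesting to extend Theorem 1 to indivisible evacuees.

## References

Arora, S., Lund, C., Motwani, R., Sudan, M., & Szegedy, M. (1998). Proof verification and the hardness of approximation problems. *Journal of the ACM, 45*, 501–555.

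Arumugam, G. P., Augustine, J., Golin, M. J., & Srikanthan, P. (2019). Minmax regret k-sink location on a dynamic path network with uniform capacities. *Algorithmica, 81*.

Bhattacharya, B., & Kameda, T. (2015). Improved algorithms for computing minmax regret sinks on dynamic path and tree networks. *Theoretical Computer Science, 607*, 411–425.

Chen, D., & Golin, M. J. (2018). Minmax centered k-partitioning of trees and applications to sink evacuation with dynamic confluent flows. arXiv:1803.09289.

Cheng, S.-W., Higashikawa, Y., Katoh, N., Ni, G., Su, B., & Xu, Y. (2013). Minimax regret 1-sink location problems in dynamic path networks. In *Proceedings of TAMC 2013* (pp. 121–132).

Feige, U., Goldwasser, S., Lovász, L., Safra, S., & Szegedy, M. (1996). Interactive proofs and the hardness of approximating cliques. *Journal of the ACM, 43*, 268–292.

Fleischer, L., & Skutella, M. (2007). Quickest flows over time. *SIAM Journal on Computing, 36*, 1600–1630.

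Golin, M. J., & Sandeep, S. (2018). Minmax-regret k-sink location on a dynamic tree network with uniform capacities. arXiv:1806.03814.

Golin, M. J., & Sandeep, S. (2019). Minmax regret for sink location on dynamic flow paths with general capacities. arXiv:1912.12447.

Higashikawa, Y., Augustine, J., Cheng, S.-W., Golin, M. J., Katoh, N., Ni, G., Su, B., & Xu, Y. (2015). Minimax regret 1-sink location problem in dynamic path networks. *Theoretical Computer Science, 588*, 24–36.

Higashikawa, Y., Golin, M. J., & Katoh, N. (2014). Minimax regret sink location problem in dynamic tree networks with uniform capacity. *Journal of Graph Algorithms and Applications, 18*, 539–555.

Kasperski, A., & Zieliński, P. (2006). An approximation algorithm for interval data minmax regret combinatorial optimization problems. *Information Processing Letters, 97*, 177–180.

Mamada, S., Uno, T., Makino, K., & Fujishige, S. (2006). An $O(n\log^2n)$ algorithm for the optimal sink location problem in dynamic tree networks. *Discrete Applied Mathematics, 154*, 2387–2401.

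Selman, A. L. (1979). P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP. *Mathematical Systems Theory, 13*, 55–65.

Topkis, D. M. (1978). Minimizing a submodular function on a lattice. *Operations Research, 26*, 305–321.

Wang, H. (2014). Minmax regret 1-facility location on uncertain path networks. *European Journal of Operational Research, 239*, 636–643.

Zuckerman, D. (2007). Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing, 3*, 103–128.
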